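# Exact Recovery from Few Rows in Directed Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adjacency rows must be read to label the vertices of a directed stochastic block model without error. A procedure reads $m$ adaptively chosen landmark rows and then labels each vertex after reading at most $q$ more. For every fixed block matrix, and for degrees from order $\log n$ up to $n^{o(1)}$, we identify the finest partition of the communities that can be recovered, with its sharp Chernoff–Hellinger threshold. Among budgets $n^{\epsilon}\le q\le m\le n^{1-\epsilon}$, the answer can change only where $mq$ crosses $n$. Hence exact recovery takes $n^{o(1)}$, $n^{1/2+o(1)}$ or $n^{1-o(1)}$ rows per vertex, and no other exponent occurs. An explicit nilpotency condition separates the last two cases. It shows that distinct outgoing profiles do not guarantee recovery from few landmarks. The optimal procedure smooths rows along colored random walks and does not know the block matrix. For invertible block matrices, the classification extends to all polynomial degrees.

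*Key words and phrases:* stochastic block model; directed networks; exact recovery; landmarks; query complexity; equitable partitions

## 1. Introduction

Exact recovery in the stochastic block model (Holland et al., 1983) is well understood when the whole graph is available. With a fixed number of communities, it becomes possible at logarithmic degree, at a threshold given by the Chernoff–Hellinger divergence (Abbe et al., 2016; Abbe and Sandon, 2015).

Directed networks are often accessed in a more limited way. Opening a web page or an article reveals its outgoing links, which form one row of the adjacency matrix. Its incoming links remain hidden. Aalipur and Qin (2026), building on the neighborhood smoothing of Zhang et al. (2017), show that separated outgoing profiles suffice for exact recovery in sufficiently dense directed models, with no spectral condition. For scalability they compare vertices through a set of landmark rows, and they leave open how many landmarks are needed. We pose the underlying question for all procedures at once: what can be recovered exactly if each label must be computed from few rows?

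Two lines of work are closest. The first studies sublinear algorithms for undirected graphs. Collisions of random walks reveal cluster structure after roughly $\sqrt n$ queries, and that many are necessary (Goldreich and Ron, 2002, 2011; Czumaj et al., 2015; Chiplunkar et al., 2018). The clustering oracles of Gluch et al. (2021) and Kapralov et al. (2026) trade preprocessing against query time, with product roughly $n$. They assume that the clusters are expanders separated by sparse cuts, and they allow a fraction of the vertices to be mislabeled. Basu et al. (2026) study exact recovery of two communities under a total budget of noisy queries.

The second line concerns direction. Coste and Stephan (2021) cluster a fully observed directed graph by its eigenvectors. Access through outgoing lists alone was studied by Bender and Ron (2002). For testing problems in that model, infinitely many query exponents $1-1/k$ occur (Peng and Wang, 2023). We know of no earlier classification of community recovery under such access.

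Our contributions are as follows.

(i) We attach to every block matrix two partitions of its communities. The first, $\mathcal P_0$, is the classical coarsest equitable partition. The second, $\mathcal P_*$, is the coarsest equitable partition whose within-class contrasts are destroyed by every long walk with a prescribed sequence of classes.

(ii) We give a procedure that reaches the Chernoff–Hellinger threshold of $\mathcal P_0$ with polylogarithmically many rows. It reaches that of $\mathcal P_*$ once $mqd^2$ polynomially exceeds $n$, where $d$ is the degree scale.

(iii) We prove matching lower bounds for all adaptive procedures. In particular, when $d=n^{o(1)}$, raising the budget from $n^{0.51}$ to $n^{0.99}$ rows recovers nothing more and does not move the threshold.

(iv) We exhibit a three-community model with distinct outgoing profiles that needs $n^{1-o(1)}$ rows. We also exhibit a four-community model that needs only $n^{1/2+o(1)}$ rows, although its eigenvectors with nonzero eigenvalue do not separate the communities.

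Several tools are borrowed. Inverting a Gram matrix estimated from collisions is the idea of Gluch et al. (2021). Graph splitting followed by a likelihood step, and the form of the recoverable partition, follow Abbe and Sandon (2015). Our lower bound is related to robust reconstruction on trees (Janson and Mossel, 2004), and to the use by Koehler and Mossel (2022) of chains that forget their initial state in finitely many steps.

Section 2 sets up the model and Section 3 describes the procedure. Section 4 states the results and Section 5 gives examples. All proofs are in the Supplementary Material.

## 2. Framework

The labels $Z_1,\dots,Z_n\in[K]$ are independent with law $\boldsymbol\rho$. Given the labels, $A_{ii}=0$ and
$$A_{ij}\overset{\text{ind.}}{\sim}\mathrm{Bernoulli}(\gamma_nB_{Z_iZ_j}),\qquad i\ne j,$$
where $0<\gamma_n\le1$. The number $K$, the positive proportions $\boldsymbol\rho$ and the matrix $\mathbf B\in[0,1]^{K\times K}$ are fixed and otherwise arbitrary. We put $d=n\gamma_n$ and assume throughout that
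$$d/\log n\to\tau\in(0,\infty],\qquad \log d/\log n\to\alpha\in[0,1].$$
"With high probability" (w.h.p.) means with probability tending to one.

An **$(m,q)$-rule** has access to a shared random string and works in two stages. In the landmark stage it reads at most $m$ rows of $\mathbf A$, chosen adaptively. Then, separately for each vertex $i$, it reads at most $q$ further rows, again adaptively, and outputs $\widehat\pi(i)$. Computation is unrestricted. This is a local computation algorithm (Rubinfeld et al., 2011) with preprocessing. Unless stated otherwise,
$$m=n^\mu,\qquad q=n^\theta,\qquad 0<\theta\le\mu<1.$$
The rule **recovers** a partition $\mathcal R$ of $[K]$ if, for all $i$ and $j$, $\widehat\pi(i)=\widehat\pi(j)$ exactly when $Z_i$ and $Z_j$ lie in one class of $\mathcal R$. Exact recovery means recovering the discrete partition, into singletons, w.h.p.

Let $M_{ab}=B_{ab}\rho_b$ and $M_{aC}=\sum_{b\in C}M_{ab}$. Let $\mathbf D_C$ be the diagonal indicator matrix of $C\subseteq[K]$. For a partition $\mathcal P$ of $[K]$, write $a\sim b$ when $a$ and $b$ share a class. A **$\mathcal P$-word** of length $L\ge1$ is a product
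$$\mathbf W=\mathbf M\mathbf D_{C_1}\mathbf M\mathbf D_{C_2}\cdots\mathbf M\mathbf D_{C_L},\qquad C_1,\dots,C_L\in\mathcal P.$$
Its row $a$ describes the endpoints of walks that leave community $a$ and visit $C_1,\dots,C_L$ in turn.

- $\mathcal P$ is **equitable** if $M_{aC}=M_{bC}$ whenever $a\sim b$ and $C\in\mathcal P$ (see Godsil and Royle, 2001).
- $\mathcal P$ is **closed** if it is equitable and, for some $L$, rows $a$ and $b$ of every $\mathcal P$-word of length $L$ agree whenever $a\sim b$.

The Chernoff–Hellinger divergence between outgoing profiles, aggregated over $\mathcal P$, is
$$\mathrm{CH}_{\mathcal P}(a,b)=\sup_{0<t<1}\sum_{C\in\mathcal P}\bigl\{(1-t)M_{aC}+tM_{bC}-M_{aC}^{1-t}M_{bC}^{t}\bigr\}.$$
We omit the subscript for the discrete partition. Join $a$ and $b$ when $\tau\,\mathrm{CH}_{\mathcal P}(a,b)<1$, with $\infty\cdot0=0$. Let $\mathcal R(\mathcal P)$ be the partition of $[K]$ into the resulting connected components.

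## 3. Methodology

The procedure refines a coloring of the vertices for $K$ rounds and then applies a likelihood step. Colorings are never stored. A color is computed when it is needed, using random bits reserved for that vertex and round, so repeated evaluations agree. Put
$$J=\lceil\log\log n\rceil,\qquad r=\bigl\lceil\log n/\sqrt{\log\log n}\bigr\rceil.$$
By *anchors* we mean $J$ independent uniform vertices, drawn afresh for each use and processed in the landmark stage.

Fix a small $\eta>0$. Set $d_1=\min\{\eta d,\sqrt n\}$ and $d_2=\min\{(1-\eta)d,\log^2n\}$. Independently assign each ordered pair to part 1 with probability $d_1/d$, to part 2 with probability $d_2/d$, and otherwise to neither. This splits off two graphs $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$. The colorings use only $\mathbf A^{(1)}$.

Let $\Delta=\lceil6d_1+3\log n\rceil$. A *walk* moves to each out-neighbor in $\mathbf A^{(1)}$ with probability $1/\Delta$ and otherwise dies. Rows with more than $\Delta$ ones are treated as empty.

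### 3.1 Profile smoothing along colored walks

This step is used when $\mu+\theta+2\alpha>1$. Put $\alpha_1=\min\{\alpha,1/2\}$, and lower $\mu$ and $\theta$ to $1-\alpha_1$ if they exceed it. We still have $\mu+\theta+2\alpha_1>1$. Choose $\epsilon>0$ with $(10K+3)\epsilon<\min\{\theta,\ \mu+\theta+2\alpha_1-1\}$, and set
$$N_1=\lceil n^{\theta-5K\epsilon}\rceil,\quad N_2=\lceil n^{\mu-5K\epsilon}\rceil,\quad T=n^{3\epsilon},\quad h=\frac{nT}{N_1N_2\Delta^2}.$$
For large $n$,
$$h\le1,\qquad T\le N_1\le N_2\le n/\Delta.\tag{3.1}$$

Let $\mathbf E_c$ be the diagonal indicator matrix of the vertices with current color $c$. For a color pattern $w=(c_1,\dots,c_L)$ with $L\le K^2$, put $\ell=KrL$ and
$$\mathbf F=\bigl(\Delta^{-L}\mathbf A^{(1)}\mathbf E_{c_1}\cdots\mathbf A^{(1)}\mathbf E_{c_L}\bigr)^{Kr},\qquad g(u,s)=n\langle\mathbf F_{u\cdot},\mathbf F_{s\cdot}\rangle.$$
The row $\mathbf F_{u\cdot}$ is a smoothed outgoing profile. Its neighborhood consists of the vertices reached from $u$ by repeating the pattern $w$.

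Draw anchors $s_1,\dots,s_J$, and a set $H$ containing each vertex independently with probability $h$. Run $N_2$ walks of length $\ell-1$ from each anchor and read the rows of their endpoints. For a vertex $u$, do the same with $N_1$ independent walks.

A *meeting* consists of a walk from $u$, a walk from $s_j$, and a common out-neighbor $y\in H$ of their endpoints. It is *valid* if both walks, extended to $y$, follow the repeated pattern. Define
$$\widehat g(u,s_j)=T^{-1}\,\#\{\text{valid meetings}\},$$
or $0$ if there are more than $n^{4\epsilon}$ meetings. Colors are evaluated only along walks that meet, which keeps the recursion affordable.

Delete the singular values below $n^{-\epsilon/2}$ from the matrix $[\widehat g(s_i,s_j)]$, and call the result $\widehat{\mathbf G}$. With $+$ denoting the pseudo-inverse, the walk feature of $u$ is
$$x_w(u)=\sqrt J\,\bigl(\widehat g(u,s_1),\dots,\widehat g(u,s_J)\bigr)\widehat{\mathbf G}^{+}.$$

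### 3.2 Community detection via refinement

Start with a single color. In each round, form a feature vector $x(u)$ from:

1. the indicator vector of the current color of $u$;
2. for each color $c$, $\Delta/d_1$ times the fraction of $\lceil\log n\rceil$ one-step walks from $u$ that land on color $c$;
3. the features $x_w(u)$ for all patterns of length at most $K^2$.

The **long rule** uses all three items. The **short rule** omits the third.

Draw new anchors. Keep an anchor if its feature vector is more than $1/J$ away from those of all anchors already kept, up to a maximum of $K$ anchors. The new color of $u$ is the kept anchor whose feature vector is nearest to $x(u)$. Perform $K$ rounds.

### 3.3 Likelihood step

Let $X_c(u)$ count the out-neighbors of $u$ in $\mathbf A^{(2)}$ with final color $c$. Draw new anchors. For each color $c$, let $s_c$ be the first anchor of that color, and put $\widehat M_{cc'}=X_{c'}(s_c)/d_2+1/J$. These anchors keep their colors. Every other vertex receives the color $c$ that maximizes
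$$\sum_{c'}\bigl\{X_{c'}(u)\log\widehat M_{cc'}-d_2\widehat M_{cc'}\bigr\}.$$
Finally, join two colors if the Chernoff–Hellinger divergence between their rows of $\widehat{\mathbf M}$ is below $(\log n)/d$. The output $\widehat\pi(u)$ is the component containing the color of $u$. If a step is undefined or exceeds the budget, the output is arbitrary.

### 3.4 Computational cost

Let $q_t$ bound the number of rows needed to evaluate one color after round $t$, so that $q_0=0$. For the long rule,
$$q_{t+1}\le n^{o(1)}(N_1+n^{4\epsilon}q_t),\qquad\text{so}\qquad q_K\le n^{\theta-K\epsilon+o(1)}.$$
W.h.p. the likelihood step needs $O(\log^2n)$ color evaluations at every vertex. The landmark stage reads $n^{o(1)}(N_2+q_K)$ rows. Both budgets are therefore respected. For the short rule, $q_{t+1}=O(1+q_t\log n)$, so both stages read polylogarithmically many rows. Both rules run in polynomial time, and neither uses $\mathbf B$ or $\boldsymbol\rho$.

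## 4. Theoretical Properties

We first give a deterministic description of the two relevant partitions, and then the upper and lower bounds.

Let $\mathsf S(\mathcal P)$ split each class of $\mathcal P$ according to the vector $(M_{aC})_{C\in\mathcal P}$. Let $\mathsf L(\mathcal P)$ split further according to row $a$ of $\mathbf W^K$, for every $\mathcal P$-word $\mathbf W$ of length at most $K^2$.

**Lemma 1 (The two partitions).**

(a) *In the definition of a closed partition one may take $L=K$.*

(b) *Starting from the one-class partition, $K$ iterations of $\mathsf S$ give the coarsest equitable partition $\mathcal P_0$, and $K$ iterations of $\mathsf L$ give the coarsest closed partition $\mathcal P_*$.*

(c) *For $\mathcal P\in\{\mathcal P_0,\mathcal P_*\}$, $\mathrm{CH}_{\mathcal P}(a,b)=0$ if and only if $a\sim b$.*

**Theorem 1 (Achievability).** *Let $\mathcal P=\mathcal P_0$ and use the short rule. Alternatively, if $\mu+\theta+2\alpha>1$, let $\mathcal P=\mathcal P_*$ and use the long rule. Suppose that $\tau\,\mathrm{CH}_{\mathcal P}(a,b)\ne1$ for all $a,b$. Then, for every sufficiently small $\eta$, the rule recovers $\mathcal R(\mathcal P)$ w.h.p.*

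**Theorem 2 (Impossibility).** *Suppose that either*

(a) *$\mathcal P=\mathcal P_0$ and $\mu+\theta+2\alpha<1$, or*

(b) *$\mathcal P=\mathcal P_*$ and $\mu+(4K+2)\alpha<1$.*

*Let $\tau\,\mathrm{CH}_{\mathcal P}(a,b)<1$, and let $\mathcal R$ be any partition separating $a$ from $b$. Then every $(m,q)$-rule, even one that knows all the parameters, recovers $\mathcal R$ with probability tending to zero.*

When $d=n^{o(1)}$, the two theorems match for every block matrix. Away from the boundary $\tau\,\mathrm{CH}_{\mathcal P}=1$, they give:

| Budget | Finest recoverable partition |
|---|---|
| $\mu+\theta<1$ | $\mathcal R(\mathcal P_0)$ |
| $\mu+\theta>1$ and $\mu<1$ | $\mathcal R(\mathcal P_*)$ |

Let $\theta^*$ be the infimum of the $\theta\in(0,1]$ for which some $(n^\theta,n^\theta)$-rule achieves exact recovery. Each vertex can repeat the landmark stage for itself, so $\theta^*$ is also the exponent of the number of rows per vertex without preprocessing.

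**Corollary 1 (Trichotomy).** *Let $d=n^{o(1)}$ and $\tau\min_{a\ne b}\mathrm{CH}(a,b)>1$. Then exact recovery is possible from the whole graph, and*
$$\theta^*=\begin{cases}0,&\text{if }\mathcal P_0\text{ is discrete},\\ 1/2,&\text{if }\mathcal P_*\text{ is discrete and }\mathcal P_0\text{ is not},\\ 1,&\text{if }\mathcal P_*\text{ is not discrete}.\end{cases}$$
*If instead $\tau\min_{a\ne b}\mathrm{CH}(a,b)<1$, no rule with $\mu<1$ achieves exact recovery.*

**Corollary 2 (Landmark rate at every density).** *Let $\tau=\infty$. Suppose that $\mathbf B$ has distinct rows and $\operatorname{rank}\mathbf M^2=\operatorname{rank}\mathbf M$. The rank condition holds if $\mathbf B$ is invertible or symmetric. If $\mathcal P_0$ is discrete, polylogarithmic budgets suffice for exact recovery. Otherwise, exact recovery is possible when $\mu+\theta+2\alpha>1$ and impossible when $\mu+\theta+2\alpha<1$.*

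In the second case the critical number of landmarks is thus $n^{1+o(1)}/(qd^2)$, within the range $m\ge q$.

### 4.1 Comparison with classical exact-recovery thresholds

For the discrete partition, $\mathrm{CH}$ is the divergence of Abbe and Sandon (2015) applied to the rows of $\mathbf M$. Consider two equal communities with edge probabilities $a\log n/n$ within and $b\log n/n$ between. The boundary in Corollary 1 is then $(\sqrt a-\sqrt b)^2=2$, and $\theta^*=1/2$ above it.

A row budget changes the classical picture in two ways. Incoming edges contribute nothing to the divergence. Outgoing edges count only up to the $\mathcal P_0$- or $\mathcal P_*$-class of their endpoints.

For fixed $K$, the sufficient condition of Aalipur and Qin (2026) is $d\gtrsim n^{3/4}(\log n)^{1/4}$, with the whole graph observed. Their theorem allows $K$ to grow, which ours do not.

## 5. Block-Matrix Examples

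If the expected out-degrees of the communities are distinct, then $\mathcal P_0$ is discrete and $\theta^*=0$. The following two matrices, with uniform $\boldsymbol\rho$, have constant row sums, so $\mathcal P_0$ has a single class:
$$\mathbf B_1=\frac18\begin{pmatrix}5&2&5\\4&4&4\\3&6&3\end{pmatrix},\qquad \mathbf B_2=\frac18\begin{pmatrix}7&5&3&1\\5&7&1&3\\1&3&5&7\\3&1&7&5\end{pmatrix}.$$
Both have distinct rows, so Corollary 1 applies for large $\tau$.

**Separated profiles that landmarks cannot exploit.** The difference of any two rows of $\mathbf B_1$ is a multiple of $v=(1,-2,1)$, and $v\mathbf B_1=0$. The one-class partition is therefore closed, and $\theta^*=1$.

**Communities found only by colored walks.** In $\mathbf B_2^2$, rows 1 and 2 agree, as do rows 3 and 4. Right eigenvectors with nonzero eigenvalue therefore separate only $\{1,2\}$ from $\{3,4\}$. This is the outcome of the first round. However, with $e_a$ the standard row vectors,
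$$(e_1-e_2)\mathbf B_2\mathbf D_{\{1,2\}}=\tfrac14(e_1-e_2),\qquad (e_3-e_4)\mathbf B_2\mathbf D_{\{3,4\}}=-\tfrac14(e_3-e_4).$$
Walks confined to one class retain the remaining contrast. The second round separates all four communities, and $\theta^*=1/2$.

## 6. Conclusions

For subpolynomial degrees, we have classified exact recovery under a row budget for every fixed directed block matrix. Profile separation governs recovery from the full graph. Under a budget, a contrast must either appear in iterated degree counts or survive arbitrarily long colored walks.

The following questions remain open:

(i) the behavior on the boundaries $\tau\,\mathrm{CH}_{\mathcal P}=1$ and $\mu+\theta+2\alpha=1$;

(ii) the exact budget needed to go beyond $\mathcal P_*$ at polynomial degrees, where we do not expect the factor $4K+2$ to be sharp;

(iii) growing $K$, and block matrices that approach a degenerate one as $n$ grows.

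# Supplementary Material

## 7. Proofs

Matrix norms are operator norms unless marked otherwise. Besides standard tail bounds, we use three published results.

- **Levitzki's theorem** (Radjavi and Rosenthal, 2000). A semigroup of nilpotent operators on a $k$-dimensional space is simultaneously strictly triangularizable. In particular, every product of $k$ of its elements vanishes.
- **Lei and Rinaldo (2015, Theorem 5.2).** Consider an undirected graph on $n$ vertices with independent edges of probability at most $d/n$, where $d\ge c_0\log n$ for a constant $c_0>0$. W.h.p. its adjacency matrix is within $O(\sqrt d)$ of its mean.
- **Wedin (1973).** Matrices of equal rank satisfy $\|\mathbf X^+-\mathbf Y^+\|\le2\|\mathbf X^+\|\,\|\mathbf Y^+\|\,\|\mathbf X-\mathbf Y\|$.

### 7.1 Proof of Lemma 1

For an equitable $\mathcal P$, let $U_{\mathcal P}$ be the space of row vectors that sum to zero on each class. It is spanned by the vectors $e_a-e_b$ with $a\sim b$, and its dimension is less than $K$. By equitability it is invariant under right multiplication by each $\mathbf M\mathbf D_C$. Let $\mathcal A$ be the algebra spanned by the restrictions of all $\mathcal P$-words to $U_{\mathcal P}$. If every element of $\mathcal A$ is nilpotent, Levitzki's theorem shows that all words of length $K$ vanish on $U_{\mathcal P}$.

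(a) If $\mathcal P$ is closed with length $L$, every element of $\mathcal A$ has $L$th power zero. The preceding observation applies.

(b) Both iterations reach a fixed point within $K$ steps. If an equitable $\mathcal Q$ refines $\mathcal P$, it also refines $\mathsf S(\mathcal P)$. If $\mathcal Q$ is moreover closed, it refines $\mathsf L(\mathcal P)$, because each $\mathbf W^K$ is a sum of $\mathcal Q$-words of length at least $K$. So the two fixed points are coarser than every equitable partition and every closed partition, respectively.

Both fixed points are equitable. It remains to show that a fixed point $\mathcal P$ of $\mathsf L$ is closed. The span of the restricted words of length at most $j$ increases strictly with $j$ until it equals $\mathcal A$. Hence words of length at most $K^2$ span $\mathcal A$. Each of them has $K$th power zero on $U_{\mathcal P}$, and so has trace zero there. Thus every element of $\mathcal A$, and every power of it, has trace zero. All elements are therefore nilpotent, and $\mathcal P$ is closed.

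(c) By the weighted AM–GM inequality, $\mathrm{CH}_{\mathcal P}(a,b)=0$ exactly when $M_{aC}=M_{bC}$ for all $C\in\mathcal P$. Suppose this holds for $a$ and $b$ in different classes. Merging the two classes gives an equitable partition $\mathcal P'$, which is impossible for $\mathcal P=\mathcal P_0$.

For $\mathcal P=\mathcal P_*$, each $\mathbf M\mathbf D_C$ with $C\in\mathcal P$ maps $U_{\mathcal P'}$ into $U_{\mathcal P}$. So all $\mathcal P$-words of length $K+1$ vanish on $U_{\mathcal P'}$, and hence so do all $\mathcal P'$-words of that length. Then $\mathcal P'$ is closed, again a contradiction. ∎

### 7.2 Proof of Theorem 1 (Achievability)

#### 7.2.1 Auxiliary lemmas for Theorem 1

Call a quantity *small* if it is $O((\log n)^{-c})$ for some constant $c>0$. A property holds for *most* vertices if the fraction of exceptions is small. By Markov's inequality, errors with a small mean square are small at most vertices.

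A coloring is *accurate for $\mathcal P$* if, w.h.p., its colors are in bijection with the classes of $\mathcal P$ and most vertices have the color of their class. We then identify colors with classes.

In this subsection we write $\mathbf A,d$ for $\mathbf A^{(1)},d_1$. Then $d\gtrsim\log n$ and $\Delta\asymp d$. Let $\boldsymbol\Theta\in\{0,1\}^{n\times K}$ be the membership matrix, let $n_a$ be the community sizes, and put $\mathbf P=(d/n)\boldsymbol\Theta\mathbf B\boldsymbol\Theta^\top$. W.h.p.,
$$\|\mathbf A-\mathbf P\|=O(\sqrt d),\qquad \text{all in- and out-degrees are at most }\Delta,\qquad \max_a|n_a/n-\rho_a|\le n^{-1/3}.\tag{7.1}$$
The first bound follows by applying the Lei–Rinaldo theorem to the bipartite graph with biadjacency matrix $\mathbf A$. The others are Chernoff bounds. We work on this event. The choice of $r$ ensures that
$$c^{\,r}=n^{\pm o(1)}\ \text{ for every constant }c>0,\qquad \delta^{\,r-1}=n^{-\omega(1)}\ \text{ for every small }\delta.\tag{7.2}$$

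**Lemma 2 (Clustering step).** *Suppose that, w.h.p., there are centers indexed by the classes of $\mathcal Q$, at mutual distances bounded away from zero, such that for most $u$ the distance from $x(u)$ to the center of its class is small. Then the coloring built from $x$ in Section 3.2 is accurate for $\mathcal Q$.*

*Proof.* Since $J\to\infty$ and $J$ times a small quantity tends to zero, w.h.p. no anchor is exceptional and every class contains an anchor. Exactly one anchor per class is then kept. Every unexceptional vertex is nearest to the anchor of its own class. ∎

**Lemma 3 (Collision estimates).** *For any coloring, any pattern and any vertices $u,s$,*
$$\mathbb P\{|\widehat g(u,s)-g(u,s)|>n^{-\epsilon}\}\le n^{-\epsilon+o(1)},$$
*where the probability is over the walks and $H$.*

*Proof.* Put $\mathbf R=\mathbf A-\mathbf P$ and $j=\ell-1$. Then
$$\mathbf A^j=\mathbf R^j+\sum_{i<j}\mathbf A^{j-1-i}\mathbf P\mathbf R^i.$$
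Row sums of $\mathbf A$ are at most $\Delta$, entries of $\mathbf P$ are at most $\Delta/n$, and absolute column sums of $\mathbf R$ are at most $2\Delta$. By (7.2), every entry of $(\mathbf A/\Delta)^j$ is therefore at most
$$(\|\mathbf R\|/\Delta)^j+2^j/n=n^{-1+o(1)}.$$
Consequently, a walk ends at an in-neighbor of a given vertex with probability at most $\beta=n^{o(1)}\Delta/n$.

The expected number of meetings is at most $nhN_1N_2\beta^2=n^{o(1)}T$. So the cutoff $n^{4\epsilon}$ is exceeded with probability at most $n^{-\epsilon+o(1)}$. The expected number of valid meetings is
$$hN_1N_2\Delta^2\langle\mathbf F_{u\cdot},\mathbf F_{s\cdot}\rangle=Tg(u,s).$$

Two potential meetings are independent unless they share a walk or the vertex $y$. The variance of the valid count is thus at most the expected number of ordered pairs of meetings that share something. There are three cases.

- Pairs with the same $y$ contribute at most $nh\prod_{i=1,2}(N_i\beta+N_i^2\beta^2)=n^{o(1)}T$, by (3.1).
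- Pairs sharing only the walk from $u$ contribute at most $n^{o(1)}T\cdot\Delta hN_2\beta=n^{o(1)}T^2/N_1$. Pairs sharing only the other walk contribute at most $n^{o(1)}T^2/N_2$.
- Pairs sharing both walks but not $y$ contribute at most $h^2N_1N_2n^{-2+o(1)}\|\mathbf A\mathbf A^\top\|_F^2$. All but $K$ singular values of $\mathbf A$ are $O(\sqrt d)$, so $\|\mathbf A\mathbf A^\top\|_F^2=O(d^4+nd^2)$. The contribution is at most $n^{o(1)}\{T^2/(N_1N_2)+hT\}$.

By (3.1) the variance is at most $n^{o(1)}T$. Chebyshev's inequality completes the proof. ∎

For a $K\times K$ matrix $\mathbf X$, define its lift $\mathbf X^\uparrow=\boldsymbol\Theta\mathbf X\boldsymbol\Theta^+$. Lifting is linear and multiplicative, and $\|\mathbf X^\uparrow\|=O(\|\mathbf X\|)$. If the coloring is accurate for $\mathcal P$, then w.h.p.
$$\|\mathbf A\mathbf E_C/d-(\mathbf M\mathbf D_C)^\uparrow\|\ \text{ is small for every }C\in\mathcal P.\tag{7.3}$$
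Indeed, replacing $\mathbf A$ by $\mathbf P$ costs $O(d^{-1/2})$. Correcting a fraction $\delta$ of the colors then costs at most $\sqrt\delta$ in Frobenius norm. The result is $(\mathbf B\operatorname{diag}(n_a/n)\mathbf D_C)^\uparrow$, and (7.1) applies. No independence between the coloring and $\mathbf A$ is needed.

**Lemma 4 (Walk features).** *Let the coloring be accurate for $\mathcal P$, and let $\mathbf W$ be the word of the pattern $w$. W.h.p. there are vectors $\zeta_1,\dots,\zeta_K$ such that $\|x_w(u)-\zeta_{Z_u}\|$ is small for most $u$. Moreover, $\zeta_a=\zeta_b$ if rows $a$ and $b$ of $\mathbf W^K$ agree, and otherwise $\|\zeta_a-\zeta_b\|$ is bounded away from zero.*

*Proof.* Let $\mathbf X=\mathbf W^K$ have rank $k$. Then $\mathbb R^K=\operatorname{range}\mathbf X\oplus\ker\mathbf X$. Let $\boldsymbol\Pi$ project onto the first summand along the second, and choose $\mathbf X^\#$ with $\mathbf X^\#\mathbf X=\boldsymbol\Pi$. Put
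$$\widehat{\mathbf X}=(d^{-L}\mathbf A\mathbf E_{C_1}\cdots\mathbf A\mathbf E_{C_L})^K.$$
By (7.3), $\|\widehat{\mathbf X}-\mathbf X^\uparrow\|$ is small. Also $\mathbf F=(d/\Delta)^\ell\widehat{\mathbf X}^r$.

*Step 1: $\mathbf F$ has essentially rank $k$.* Fix a circle about $0$ with all nonzero eigenvalues of $\mathbf X$ strictly outside it. On this circle
$$(z-\mathbf X^\uparrow)^{-1}=\bigl((z-\mathbf X)^{-1}\bigr)^\uparrow+z^{-1}(\mathbf I_n-\mathbf I_K^\uparrow)$$
is bounded uniformly in $n$. Hence the Riesz projection
$$\widehat{\boldsymbol\Pi}=\mathbf I_n-\frac1{2\pi i}\oint(z-\widehat{\mathbf X})^{-1}dz$$
is well defined and real, commutes with $\widehat{\mathbf X}$, and is at a small distance from $\boldsymbol\Pi^\uparrow$. In particular it has rank $k$.

Since $\mathbf X^\uparrow(\mathbf I-\boldsymbol\Pi^\uparrow)=0$, the matrix $\widehat{\mathbf X}(\mathbf I-\widehat{\boldsymbol\Pi})$ has small norm. Its $r$th power, $\widehat{\mathbf X}^r(\mathbf I-\widehat{\boldsymbol\Pi})$, therefore has norm $n^{-\omega(1)}$.

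For a unit vector $v$ in the invariant space $\operatorname{range}\widehat{\boldsymbol\Pi}$, we have $(\mathbf X^\#)^\uparrow\widehat{\mathbf X}v=v+o(1)$. So $\widehat{\mathbf X}$ is bounded above and below on that space. By (7.2), the $k$ nonzero singular values of $\mathbf F\widehat{\boldsymbol\Pi}$ are $n^{\pm o(1)}$.

Let $\mathbf Y\in\mathbb R^{n\times k}$, with rows $y_u$, satisfy $\mathbf Y^\top\mathbf Y=n\mathbf I$ and have the same range as $\widehat{\boldsymbol\Pi}$. Then, uniformly in $u$ and $s$,
$$g(u,s)=y_u\boldsymbol\Lambda y_s^\top+O(n^{-1}),\tag{7.4}$$
where $\boldsymbol\Lambda$ is positive definite with eigenvalues $n^{\pm o(1)}$.

*Step 2: the rows $y_u$ cluster.* Since $\widehat{\boldsymbol\Pi}\mathbf Y=\mathbf Y$, the quantity $n^{-1/2}\|\mathbf Y-\boldsymbol\Theta\boldsymbol\Xi\|_F$ is small, where $\boldsymbol\Xi=\boldsymbol\Pi\boldsymbol\Theta^+\mathbf Y$ has rows $\xi_a$. Thus $\|y_u-\xi_{Z_u}\|$ is small for most $u$, and $\sum_a\rho_a\xi_a^\top\xi_a=\mathbf I+o(1)$.

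The columns of $\boldsymbol\Xi$ therefore form a basis of the fixed space $\operatorname{range}\mathbf X$, with singular values bounded above and below. It follows that $\xi_a=\xi_b$ if $(e_a-e_b)\mathbf X=0$. Otherwise $\|\xi_a-\xi_b\|$ is bounded away from zero.

*Step 3: the anchors remove $\boldsymbol\Lambda$.* Let $\mathbf Y_0$ consist of the anchor rows of $\mathbf Y$. W.h.p. no anchor is exceptional, and $\mathbf Y_0^\top\mathbf Y_0/J=\mathbf I+o(1)$. So $\mathbf G=\mathbf Y_0\boldsymbol\Lambda\mathbf Y_0^\top$ has rank $k$, with nonzero singular values $n^{\pm o(1)}$.

By Lemma 3 and Markov's inequality, w.h.p. all the estimates $\widehat g(u,s_j)$ have error at most $n^{-\epsilon}$, for every anchor $u$ and for most other $u$. By (7.4), $\widehat{\mathbf G}$ then has rank $k$. Wedin's bound gives $\|\widehat{\mathbf G}^+-\mathbf G^+\|\le n^{-\epsilon+o(1)}$.

Since $\boldsymbol\Lambda\mathbf Y_0^\top\mathbf G^+=\mathbf Y_0^+$, for most $u$
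$$x_w(u)=\sqrt J\,y_u\mathbf Y_0^++O(n^{-\epsilon/2}).$$
The map $y\mapsto\sqrt J\,y\mathbf Y_0^+$ preserves norms up to a factor $1+o(1)$. Take $\zeta_a=\sqrt J\,\xi_a\mathbf Y_0^+$. If $k=0$, then $\widehat{\mathbf G}=0$ and all the features vanish, as required. ∎

#### 7.2.2 Proof of Theorem 1

Suppose that the current coloring is accurate for $\mathcal Q$. Applying (7.3) to the all-ones vector shows that $(\mathbf A^{(1)}\mathbf E_C\mathbf 1)_u/d_1-M_{Z_uC}$ has a small mean square. Item 2 of the feature vector estimates the first term without bias and with variance $O(1/\log n)$.

By Lemmas 2 and 4, the next coloring is accurate for $\mathsf S(\mathcal Q)$ under the short rule and for $\mathsf L(\mathcal Q)$ under the long rule. By Lemma 1(b), the final coloring is accurate for $\mathcal P$.

Now condition on the labels, on $\mathbf A^{(1)}$ and on the random bits of the colorings. The off-diagonal entries of $\mathbf A^{(2)}$ at non-edges of $\mathbf A^{(1)}$ are independent, with means $\{1+O(n^{-1/2})\}d_2B_{Z_uZ_y}/n$. Each row of $\mathbf A^{(1)}$ has $O(\sqrt n)$ ones. So the $X_C(u)$ are independent sums of independent Bernoulli variables. Their means are $d_2v_C(u)$, where $v_C(u)-M_{Z_uC}$ is small uniformly over **all** $u$.

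Write $\widehat M_{aC}$ for the estimate belonging to the class of $a$. W.h.p. the new anchors are correctly colored and cover all classes. By Chebyshev's inequality, $\widehat M_{aC}-M_{aC}-1/J$ is then small. In particular, $\widehat M_{aC}\to M_{aC}$, and $\widehat M_{aC}\ge\max\{M_{aC},v_C(u)\}$ whenever $Z_u=a$.

Condition also on these anchors and their rows, and let $u$ be any other vertex, with label $a$. For fixed $t\in(0,1)$, the exponential Markov inequality bounds the probability that the class of $b$ scores at least as high as the class of $a$ by
$$\exp\Bigl\{d_2\sum_C\Bigl[v_C(u)\bigl\{(\widehat M_{bC}/\widehat M_{aC})^t-1\bigr\}-t(\widehat M_{bC}-\widehat M_{aC})\Bigr]\Bigr\}.$$
We have $v_C(u)(\widehat M_{bC}/\widehat M_{aC})^t\le\widehat M_{aC}^{1-t}\widehat M_{bC}^t$. Optimizing over $t$, the probability is therefore at most
$$\exp\{-d_2(\mathrm{CH}_{\mathcal P}(a,b)-o(1))\}.$$
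Choose $\eta$ so small that $(1-\eta)\tau\,\mathrm{CH}_{\mathcal P}(a,b)>1$ whenever $\tau\,\mathrm{CH}_{\mathcal P}(a,b)>1$. For such pairs the bound is $o(1/n)$. Hence w.h.p. every vertex receives a color in its own class of $\mathcal R(\mathcal P)$.

It remains to check the merging of colors. The estimated divergences converge to $\mathrm{CH}_{\mathcal P}$: the lower bound follows from continuity at each fixed $t$, and the upper bound from $M_{aC}\le\widehat M_{aC}\le M_{aC}+o(1)$. Distinct classes have positive divergence by Lemma 1(c), and no pair lies on the boundary. So the correct colors are joined w.h.p. The budgets were verified in Section 3.4. ∎

### 7.3 Proof of Theorem 2 (Impossibility)

#### 7.3.1 Auxiliary lemmas for Theorem 2

We return to the original graph. In both cases of the theorem, $\mu+\alpha<1$. Fix $S\subset[n]$ with $|S|=O(\log n)$. For $\sigma\in[K]^S$, let $\mathbb P_\sigma$ be the model conditioned on $Z_S=\sigma$.

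Consider an algorithm that knows $S$ and reads $O(m)$ distinct rows adaptively. Its *transcript* lists its requests and the answers. All bounds below are uniform in $S$, $\sigma$ and the algorithm, so its random bits may be fixed. Put $Q=\lceil md\log n\rceil$ and $n'=n-Q$.

We compare the algorithm with the following **forest experiment**.

- There are $Q$ roots. Those in $S$ have labels $\sigma$, and the others have independent labels with law $\boldsymbol\rho$.
- A vertex with label $a$ has, independently for each $b$, a $\mathrm{Poisson}(n'\gamma_nM_{ab})$ number of children with label $b$. Children are listed in random order.
- An observer sees the *colored forest*, that is, its shape and the $\mathcal P$-class of every vertex.
- The observer may *test* an ordered pair of distinct vertices. With probability $\gamma_n$, independently of everything else, the test succeeds. Both vertices are then *exposed*, meaning that their labels are revealed.

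**Lemma 5 (Reduction to the forest).** *An observer that does not know $\sigma$ can produce an output within total variation distance $o(1)$ of the transcript under $\mathbb P_\sigma$. It expands one vertex for each row read. It uses at most $2Q$ vertices, all of them roots or children of expanded vertices. It tests each pair $(x,y)$ at most once, and only when $x$ is expanded and $y$ is used.*

*Proof.* *Step 1: names.* Call a vertex seen if it is in $S$, has been read, or appears in a row that has been read. Given the past, the unseen vertices are exchangeable.

Fix a set $R\supseteq S$ of size $Q$. Serve each request for an unseen name by the first unseen vertex of $R$. Give each vertex newly appearing in a row a uniformly random unused name. By exchangeability, this does not change the law of the transcript. W.h.p. all degrees are $O(d)$, so $R$ is not exhausted. The resulting exploration makes sense for any number of vertices outside $R$.

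*Step 2: Poissonization.* Generate the model, with the same edge probabilities, on $R$ and a pool of $N\sim\mathrm{Poisson}(2n')$ further vertices. Keeping a uniform $n'$-subset of the pool gives the original model. Keeping each pool vertex with probability $1/2$ gives a $\mathrm{Poisson}(n')$ number of vertices outside $R$.

W.h.p. $|N-2n'|\le\sqrt n\log n$, and the exploration needs to know the status, kept or deleted, of at most $Q$ pool vertices. Given the pool graph, these statuses are draws without replacement in the first scheme and fair coins in the second. After $j\le Q$ draws, the conditional success probability $p_j$ in the first scheme has mean $n'/N$ and variance $O(j/n^2)$. The Kullback–Leibler divergence between the two sequences is therefore at most
$$4\sum_{j<Q}\mathbb E(p_j-\tfrac12)^2=O(Q\log^2n/n)=o(1).$$
By Pinsker's inequality we may use the Poisson model.

*Step 3: simulation.* In that model, call a vertex discovered if it lies in $R$ or has appeared in a row. Condition on the rows read and on the labels of the discovered vertices. The numbers of undiscovered vertices with each label $b$ are independent Poisson variables with means $n'\rho_b\kappa_b$, where
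$$\kappa_b=\prod_{x'\text{ read}}(1-\gamma_nB_{Z_{x'}b}).$$
So the next row $x$ has independent $\mathrm{Bernoulli}(\gamma_nB_{Z_xZ_y})$ edges to discovered vertices $y$. It also contains a $\mathrm{Poisson}(n'\gamma_nM_{Z_xb}\kappa_b)$ number of new vertices with each label $b$.

The observer reproduces this law, with $R$ as the set of roots. After a successful test of $(x,y)$ it knows both labels, and it declares an edge with probability $B_{Z_xZ_y}$. To expand $x$, it first tests $(x,y)$ for every discovered $y\ne x$. Then, for each child $y$ of $x$, it tests $(x',y)$ for every previously expanded $x'$, and discards $y$ if any edge is declared.

A child with label $b$ survives with probability $\kappa_b$, so the surviving children have the law of the new vertices. The expected number of children examined is $O(md)=o(Q)$. Stopping before $2Q$ vertices are exceeded therefore costs probability $o(1)$. ∎

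**Lemma 6 (Labels within a class are invisible).** *Suppose that $\sigma_v\sim\sigma'_v$ for all $v\in S$. Assume either case (b) of Theorem 2, or case (a) together with the condition that the algorithm reads only $O(q)$ rows from the time it first reads a row of $S$. Then the laws of the transcript under $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ are at total variation distance $o(1)$.*

*Proof.* By Lemma 5 it suffices to treat the forest experiment. Since $\mathcal P$ is equitable, the colored forest has the same law under $\sigma$ and $\sigma'$. Given the colored forest, labels propagate as a Markov chain down each tree. A child $y$ of color $C$ has transition matrix
$$T_y(a,b)=M_{ab}\mathbf 1\{b\in C\}/M_{aC},$$
where $a$ ranges over the class of its parent. The denominator is constant on that class.

Fix a course of the experiment. For a vertex $x$ and a label $a$ in its class, let $\lambda_x(a)$ be the probability, given the colored forest and $Z_x=a$, that the exposed vertices in the subtree of $x$ carry their observed labels. Here the exposed set is treated as fixed.

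The observer's choices depend only on its past observations, and the success of a test does not depend on labels. The conditional probability of the course is therefore $\prod_{v\in S}\lambda_v(\sigma_v)$ times a factor free of $\sigma$. Call $x$ *informative* if $\lambda_x$ is not constant. A course in which no root of $S$ is informative is equally likely under $\sigma$ and $\sigma'$. It suffices to show that this happens w.h.p.

*Case (a).* The trees rooted in $S$ contain $O(q)$ expanded vertices and, in expectation, $O(|S|+qd)$ used vertices. The expected number of successful tests touching these trees is
$$O\bigl(\gamma_n\{qQ+m(|S|+qd)\}\bigr)=O(mqd^2\log n/n)=o(1).$$
So w.h.p. none of their vertices is exposed.

*Case (b).* If $x$ is not exposed, then $\lambda_x=\prod_yT_y\lambda_y$, a pointwise product over its children. Uninformative children contribute constants. Thus an unexposed informative vertex has an informative child.

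Consider a downward path $x_0,\dots,x_K$ on which each $x_i$ with $i<K$ is unexposed and has $x_{i+1}$ as its only informative child. Then $\lambda_{x_0}$ is a multiple of $T_{x_1}\cdots T_{x_K}\lambda_{x_K}$. This matrix product is a scalar multiple of a $\mathcal P$-word of length $K$, restricted to the rows of one class. By Lemma 1(a) those rows agree, so $x_0$ is not informative.

It follows that every informative vertex $x$ has a *witness*, defined recursively. A witness is a downward path of fewer than $K$ edges from $x$ that ends either at an exposed vertex, or at a vertex with two distinct children, together with a witness for each of them. The recursion terminates because only finitely many vertices are informative.

A witness with $j$ exposed ends consists of $2j-1$ paths. It has at most $2Kj$ edges and one of at most $(4K^2)^j$ shapes. Whatever the label of a vertex, the $i$th factorial moment of its number of children is at most $d^i$. So each shape has at most $d^{2Kj}$ copies at a given root, in expectation.

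Condition on the labeled forest and fix $j$ distinct vertices. They take part in at most $4Qj$ tests. These tests are chosen adaptively, but each uses a fresh coin. Exposing all $j$ vertices requires at least $j/2$ successes, which has probability at most $(8eQ\gamma_n)^{j/2}$.

The probability that some root of $S$ is informative is therefore at most
$$|S|\sum_{j\ge1}\bigl(4K^2d^{2K}\sqrt{8eQ\gamma_n}\bigr)^j.$$
Since $d^{4K}Q\gamma_n=n^{\mu+(4K+2)\alpha-1+o(1)}$, this tends to zero. ∎

#### 7.3.2 Proof of Theorem 2

Fix an integer $k$. We bound the limiting success probability by a quantity that tends to zero as $k\to\infty$.

**Case 1: $\mathrm{CH}_{\mathcal P}(a,b)=0$.** By Lemma 1(c), $a\sim b$. Let $S$ consist of $k$ uniformly chosen distinct vertices. Run the landmark stage, halting if it requests a row of $S$. This happens with probability at most $km/n$. Then compute the outputs on $S$.

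By Lemma 6, these outputs are asymptotically independent of $Z_S$, given $S$ and the classes of its vertices. Suppose that $k'$ vertices of $S$ have labels in $\{a,b\}$. A given output is consistent with at most two assignments of $a$ and $b$ to these vertices. So the success probability is at most
$$2\,\mathbb E\Bigl(\frac{\max\{\rho_a,\rho_b\}}{\rho_a+\rho_b}\Bigr)^{k'}+o(1).$$
Since $k'\sim\mathrm{Binomial}(k,\rho_a+\rho_b)$, the first term tends to zero as $k\to\infty$.

**Case 2: $0<\tau\,\mathrm{CH}_{\mathcal P}(a,b)<1$.** Now $d\asymp\log n$.

*Step 1: ambiguous vertices.* Put $\xi_C(t)=M_{aC}^{1-t}M_{bC}^t$ if both entries are positive, and $\xi_C(t)=0$ otherwise. Let $t\in[0,1]$ maximize
$$f(t)=\sum_C\{(1-t)M_{aC}+tM_{bC}-\xi_C(t)\}.$$
Then $f(t)=\mathrm{CH}_{\mathcal P}(a,b)$, $tf'(t)\ge0$ and $(1-t)f'(t)\le0$. Set $x_C=\lfloor d\,\xi_C(t)\rfloor$ and $|x|=\sum_Cx_C$. For $c\in\{a,b\}$ define
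$$p_c=\prod_Ce^{-dM_{cC}}(dM_{cC})^{x_C}/x_C!.$$
Stirling's formula gives
$$-\log p_a=d\{f(t)-tf'(t)\}+O(\log d),\qquad -\log p_b=d\{f(t)+(1-t)f'(t)\}+O(\log d).$$
Both expressions in braces are at most $\mathrm{CH}_{\mathcal P}(a,b)$. Hence $np_a\to\infty$ and $np_b\to\infty$.

Call a vertex *ambiguous* if its label is $a$ or $b$ and it has exactly $x_C$ out-neighbors in each class $C$. Condition on labels satisfying the size bound in (7.1). The rows are independent, and a vertex with label $c\in\{a,b\}$ is ambiguous with probability $(1+o(1))p_c$. So w.h.p. there are $(1+o(1))n\rho_cp_c$ ambiguous vertices with label $c$.

Draw $z\in\{a,b\}^{2k}$ uniformly among the vectors with $k$ entries of each kind. Then choose distinct vertices $u_1,\dots,u_{2k}$, with $u_i$ uniform among the ambiguous vertices with label $z_i$. W.h.p. their out-neighborhoods are disjoint and contain no $u_j$, because each has size $O(\log n)$ and is uniformly placed within each community.

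*Step 2: a planted law.* Compare this with the following construction.

- Draw $z$ as before.
- Choose uniformly at random $2k$ distinct vertices $u_i$ and disjoint sets $S_{iC}$ of $x_C$ other vertices. Let $S$ be the union of these sets.
- Give $u_i$ the label $z_i$. Give each vertex of $S_{iC}$, independently, a label $c\in C$ with probability $M_{z_ic}/M_{z_iC}$. Draw the other labels from $\boldsymbol\rho$.
- Let the out-neighborhood of $u_i$ be $\bigcup_CS_{iC}$. Draw all other rows from the model.

Consider an outcome of Step 1 with the typical properties listed there. In its probability, the factor accounting for the choice of $u_i$, its label, its row and the labels of its out-neighbors $y$ is
$$(1+o(1))\,\frac{\rho_{z_i}\,e^{-d\sum_CM_{z_iC}}\prod_y\gamma_nM_{z_iZ_y}}{n\rho_{z_i}p_{z_i}}=(1+o(1))\,\frac{\prod_Cx_C!}{n^{1+|x|}}\prod_C\prod_{y\in S_{iC}}\frac{M_{z_iZ_y}}{M_{z_iC}}.$$
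Up to $1+o(1)$, this is the corresponding factor under the planted law. All other factors coincide. The two laws are thus at total variation distance $o(1)$, and we work with the planted one.

*Step 3: the landmark stage avoids $S$.* Call the $u_i$ and the vertices of $S$ special. Resample their labels, rows and columns from the ordinary model. This gives a graph $\mathbf A^\circ$ that is independent of the set of special vertices.

The landmark stage runs identically on the two graphs until it reads a special row or meets an edge into a special vertex in either graph. On $\mathbf A^\circ$ it sees at most $m(1+d)$ vertices in expectation, independently of the special set. Given $\mathbf A^\circ$ and all labels, each planted edge from an ordinary vertex into a special one has probability at most $\gamma_n$. So the landmark stage reads a row of $S$ with probability $O(md\log n/n)=o(1)$. We halt it if it does.

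*Step 4: conclusion.* Run the landmark stage and then compute $\widehat\pi(u_1),\dots,\widehat\pi(u_{2k})$. The rows read contain an edge into some $u_i$ with probability $O(m\gamma_n)=o(1)$, so we may delete all such edges.

Condition on the $u_i$ and the $S_{iC}$, which are independent of $z$. The whole computation can now be simulated by row queries to the graph on the other $n-2k$ vertices. The law of that graph depends on $z$ only through the labels on $S$, and the classes of those labels are fixed.

By Lemma 6, applied with $n-2k$ vertices, the outputs are asymptotically independent of $z$. Recovering $\mathcal R$ would determine $z$ up to exchanging $a$ and $b$. The success probability is therefore at most $2/\binom{2k}{k}+o(1)$. Letting $k\to\infty$ completes the proof. ∎

### 7.4 Proof of Corollary 1

The hypothesis implies that the rows of $\mathbf B$ are distinct. With the whole graph available, let $\widehat{\mathbf A}$ be a best rank-$K$ approximation of $\mathbf A^{(1)}$. With $\mathbf P$ as in (7.1),
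$$\|\widehat{\mathbf A}-\mathbf P\|_F^2\le8K\|\mathbf A^{(1)}-\mathbf P\|^2=O(d_1).$$
So the features $\sqrt n\,\widehat{\mathbf A}_{u\cdot}/d_1$ have mean squared distance $O(1/d_1)$ from the centers $\sqrt n\,\mathbf P_{u\cdot}/d_1$. The centers of different communities are separated by a constant. Lemma 2 gives a coloring that is accurate for the discrete partition, and the argument of Section 7.2.2 then gives exact recovery.

If $\mathcal P_0$ is discrete, Theorem 1 gives $\theta^*=0$. If it is not, some pair $a\ne b$ has $\mathrm{CH}_{\mathcal P_0}(a,b)=0$, and Theorem 2(a) gives $\theta^*\ge1/2$. Likewise, Theorem 1 gives $\theta^*\le1/2$ if $\mathcal P_*$ is discrete, and Theorem 2(b) gives $\theta^*=1$ if it is not.

The last claim follows from Theorem 2(b), because $\mathrm{CH}_{\mathcal P_*}\le\mathrm{CH}$ by Hölder's inequality. ∎

### 7.5 Proof of Corollary 2

The rank condition is clear for invertible $\mathbf B$. For symmetric $\mathbf B$ it holds because $\mathbf M$ is then similar to a symmetric matrix.

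Under this condition, $\mathbf M^K$ and $\mathbf M$ have the same left kernel, so $\mathbf M^K$ has distinct rows. Since $\mathbf M$ is a word of the one-class partition, a single application of $\mathsf L$ yields the discrete partition. Hence $\mathcal P_*$ is discrete, and the claims follow from Theorem 1 and Theorem 2(a). ∎
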